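\documentclass[12pt]{article}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{The Modified Log-Sobolev inequality and Lipschitz transport from one extra dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p\le2$, $q=p/(p-1)$, and let $\mu$ be a probability measure on $\R^n$ with density proportional to $e^{-|x|^p-W}$, where $W$ is locally Lipschitz and $|\nabla W|\le\delta|x|^{p-1}+\gamma$. For small $\delta$ it is known that $\mu$ satisfies the Modified Log-Sobolev inequality MLS$(H_q)$. We prove that for arbitrary $\delta$ the inequality holds if and only if $\mu$ is a Lipschitz image of the product of $n+1$ copies of the measure $e^{-|t|^p}dt/Z_p$. For $\delta<p$, $n$ copies suffice and the map can be chosen bi-Lipschitz. For $\delta>p$ and $n\geq2$ the extra copy cannot in general be avoided. On geodesic doubling spaces with a Poincar\'e inequality, such as Carnot groups, we prove a version of the criterion in which the two measures are compared on small balls.
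\end{abstract}

\section{Introduction.}
The Modified Log-Sobolev inequalities of Gentil, Guillin and Miclo \cite{G-G-M} form a scale between the Log-Sobolev inequality of Gross \cite{G} and the Spectral Gap inequality. Throughout the paper
$$1<p\le 2,\qquad q=\frac{p}{p-1},\qquad H_q(t)=\max(t^2,|t|^q),$$
and $Ent_\mu(f)=\mu\big(f\log\frac{f}{\mu f}\big)$.

\medskip
\noindent\textit{The Modified Log-Sobolev Inequality.}

\noindent
A probability measure $\mu$ satisfies MLS$(H_q)$ if, for some constant $C$,
$$Ent_\mu(f^2)\le C\int H_q\left(\frac{|\nabla f|}{f}\right)f^2d\mu \qquad\qquad (MLS(H_q))$$
for all locally Lipschitz $f$ lying between two positive constants. The bounds on $f$ can then be removed by truncation. The case $q=2$ is the Log-Sobolev inequality, and the inequality gets weaker as $q$ grows.

\medskip
The model example is $d\nu_p=e^{-|t|^p}dt/Z_p$ on $\R$, which satisfies MLS$(H_q)$ by \cite{G-G-M}. By tensorisation so does the product measure $\nu_p^N$ on $\R^N$. Criteria on the line and oscillating examples can be found in \cite{B-R} and \cite{B-S}, and multidimensional criteria in \cite{B-K}. Papageorgiou \cite[Theorem 2.2]{P} proved the inequality, for $p<2$, for the measures
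\begin{equation}\label{adm}
d\mu=\frac1Z e^{-d^p-W}d\lambda,\qquad |\nabla W|\le\delta d^{p-1}+\gamma,
\end{equation}
when $\delta\in(0,1)$ is small. Here $d$ is the distance from a fixed point, and the two examples of spaces given in \cite{P} are $\R^n$ and the Heisenberg group. The proof rests on the U-bounds of Hebisch and Zegarli\'nski \cite{H-Z}, which on these two spaces are available for $\delta<p$, and which also yield isoperimetric inequalities \cite{I-K-Z}.

A stronger property than MLS$(H_q)$ is to be the image $T_\#\nu_p^N$ of the model under a Lipschitz map $T$. Such a map also transfers the isoperimetric, concentration and Sobolev type inequalities of the model, and it does so for all product powers at once. Lipschitz maps have been constructed under convexity assumptions \cite{C}, for compactly supported perturbations \cite{C-F-J}, for Lipschitz perturbations \cite{F-M-S}, \cite{C-E}, \cite{Gw}, and for asymptotically log-concave measures \cite{C-P}. Within the family (\ref{adm}), the result of \cite{F-M-S} covers $p=2$, $\delta=0$. A source of larger dimension, the Wiener measure, is used in \cite{M-S}. These works give sufficient conditions, often with dimension-free constants. Our constants depend on the measure and on the dimension.

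The purpose of this paper is to show that in the whole family (\ref{adm}), with no restriction on $\delta$, the inequality and the transport property are equivalent, and to find the dimension that the source must have. On $\R^n$, Theorem \ref{thm} states that
$$\mu\text{ satisfies MLS}(H_q)\iff \mu=T_\#\nu_p^{\,n+1}\text{ for a Lipschitz map }T:\R^{n+1}\to\R^n .$$
For $\delta<p$, and so under the hypothesis of \cite{P}, Theorem \ref{bilip} shows that $\mu$ is even a bi-Lipschitz image of $\nu_p^n$. Theorem \ref{thm} also contains a criterion on doubling spaces with a Poincar\'e inequality, where equality of the measures is replaced by comparability on small balls. In the last section we show that the dimension $n+1$ (for $n\ge2$) and the threshold $\delta<p$ are optimal, and that equality of the measures is impossible on the Heisenberg group.

The proof borrows several known ideas. Lipschitz maps that fill a space by running along a tree go back to Kaufman \cite{K}; see also \cite{H-T}, \cite{W-Y}. To make the tree fit in the available dimension we use the classical principle that porous sets are small. To obtain a regular density we use the continuity of the simplex splines of de Boor and Micchelli \cite{Mi}. The final correction of the density is the flow of Moser \cite{Mo}, \cite{D-M}.

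\section{A transport criterion for MLS$(H_q)$ inequalities.}
Let $(X,d)$ be a complete unbounded geodesic space with a base point $o$, and write $d(x)=d(o,x)$. Balls are closed, and $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$. Let $\lambda$ be a Borel measure that is positive and finite on balls, and let $\lambda_B$ be its normalised restriction to a ball $B$. We assume that there are constants $C$ and $Q$ such that, for every ball $B$ of radius $r$, every $t\ge1$ and every locally Lipschitz $f$,
\begin{equation}\label{PI}
\lambda(tB)\le Ct^Q\lambda(B),\qquad \lambda_B|f-\lambda_Bf|\le Cr\big(\lambda_{CB}|\nabla f|^2\big)^{1/2}.
\end{equation}
The first condition implies that an $r$-separated subset of a ball of radius $tr$ has $O(t^Q)$ points. By \cite[Theorem 5.1]{H-K}, the two conditions give $\epsilon>0$ and $C$ such that
\begin{equation}\label{SP}
\|f-\lambda_Bf\|_{L^{s+\epsilon}(\lambda_B)}\le Cr\,\|\nabla f\|_{L^s(\lambda_{CB})},\qquad s\in\{2,q\}.
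\end{equation}

\begin{Remark}
The assumptions hold on $\R^n$ with $Q=n$. They also hold on every Carnot group with its Carnot-Carath\'eodory distance, $Q$ being the homogeneous dimension (see \cite{H-K}). They replace the Laplacian and Sobolev assumptions of \cite{P}. They cover both examples of that paper, but we do not claim that they follow from its abstract assumptions.
\end{Remark}

We call a probability measure $\mu$ \textit{admissible} if it has the form (\ref{adm}) with $W$ locally Lipschitz and with some $\delta,\gamma\in[0,\infty)$. Put
$$\br x=1+d(x),\qquad \ell(x)=\br x^{1-p},\qquad B_x=B(x,\ell(x)).$$
We call $B_x$ the \textit{cell} of $x$. Writing $d\mu=e^{-U}d\lambda$, admissibility means that $|\nabla U|\le C/\ell$. The same notation is used on $\R^N$, with base point $0$. A \textit{source} is an admissible measure $d\nu=e^{-V}dz$ on $\R^N$ with $V\ge c|z|^p-C$ for some $c,C>0$. For instance, $\nu_p^N$ is a source. We can now state the main theorem.

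\begin{theorem}\label{thm}
Let $1<p\le2$, $q=p/(p-1)$, let $X$ satisfy (\ref{PI}), and let $N\ge Q+1$ be an integer. For an admissible measure $\mu$ on $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ satisfies MLS$(H_q)$.
\item[(b)] There are a Lipschitz map $F:\R^N\to X$ and a constant $C$ such that
$$C^{-1}\mu(B_y)\le F_\#\nu_p^N(B_y)\le C\mu(B_y)\qquad\text{for all }y\in X.$$
\end{enumerate}
If $X=\R^n$ with Lebesgue measure, they are also equivalent to
\begin{enumerate}
\item[(c)] There is a Lipschitz map $T:\R^{n+1}\to\R^n$ with $T_\#\nu_p^{\,n+1}=\mu$.
\end{enumerate}
These properties hold whenever $\delta<p$. Moreover, if (a) holds, the product measures in (b) and (c) can be replaced by any source of the same dimension.
\end{theorem}

Below the threshold no extra dimension is needed.

\begin{theorem}\label{bilip}
Let $1<p\le 2$ and let $\mu$ be an admissible measure on $\R^n$ with $\delta<p$. Then $\mu$ is the image of $\nu_p^n$ under a bi-Lipschitz homeomorphism of $\R^n$.
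\end{theorem}

We record two special cases. The first concerns the oscillating potentials of \cite{H-Z} and \cite{P}, and the second is the case $p=2$.

\begin{corollary}
(i) For $1<p\le2$ and $|k|<p$, the probability measure with potential $d^p+k(1+d)^{p-1}\cos d$ satisfies (a) and (b) on every Carnot group. On $\R^n$ it is a bi-Lipschitz image of $\nu_p^n$.

(ii) A probability measure $e^{-U}dx$ on $\R^n$, with $U$ locally Lipschitz and $|\nabla U|\le C(1+|x|)$, satisfies the Log-Sobolev inequality if and only if it is a Lipschitz image of the standard Gaussian measure on $\R^{n+1}$.
\end{corollary}

From now on $\mu$ is admissible. The positive constants $c,C$ may depend on $X$, $p$, $\mu$ and the source, but not on points or test functions, and $\asymp$ means comparability up to such constants. We collect some elementary facts. Since $p\le2$,
\begin{equation}\label{ratio}
(1+d(x,y))^{-1}\le \ell(y)/\ell(x)\le1+d(x,y).
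\end{equation}
As $\ell\le1$, for each fixed $s>0$ we have $\ell\asymp\ell(x)$ and $e^{-U}\asymp e^{-U(x)}$ on $sB_x$. By doubling,
\begin{equation}\label{cell}
\mu(sB_x)\asymp\mu(B_y)\asymp e^{-U(x)}\lambda(B_x)\qquad(y\in sB_x).
\end{equation}
Define the \textit{height} of $x$ by
$$u(x)=1-\log\mu(B_x)\ge1 .$$
Cutting a geodesic into steps of length at most $(2R)^{1-p}$ and using (\ref{cell}), we get
\begin{equation}\label{coarse}
|u(x)-u(y)|\le C\big(1+R^{p-1}d(x,y)\big)\qquad\text{if }\br x,\br y\le R.
\end{equation}
In particular $u(x)\le C\br x^p$.

For $j\ge0$ let $E_j$ be a maximal $\frac14 2^{j(1-p)}$-separated subset of the shell $\{2^j\le\br x<2^{j+1}\}$, and let $E=\bigcup_jE_j$. For every $y\in X$ there is $x\in E$ with $d(x,y)\le\frac12\min(\ell(x),\ell(y))$. The ball $sB_y$ meets $O(\log(2+s))$ shells, and in each of them the separation is at least $\ell(y)/(4+4s)$. Hence
\begin{equation}\label{count}
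\#(E\cap sB_y)\le C(1+s)^C\qquad(s>0,\ y\in X).
\end{equation}
Finally, the integral on the right hand side of MLS$(H_q)$ is comparable to
$$\mathcal E_\mu(f)=\int\big(|\nabla f|^2+|\nabla f^{2/q}|^q\big)d\mu .$$

The first proposition extracts the only information on $\mu$ that the construction needs.

\begin{proposition}\label{descent}
Suppose that $\mu$ satisfies MLS$(H_q)$, or that $\delta<p$. Then:
\begin{enumerate}
\item[(D)] $u(x)\asymp\br x^p$, and there is $A$ such that every $x$ outside a bounded set has a point $y\in AB_x$ with $u(y)\le u(x)-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof constants do not depend on $A$. Assume MLS$(H_q)$. Herbst's argument gives $\log\mu e^{t(g-\mu g)}\le C(t^2+|t|^q)$ for real $t$ and bounded $1$-Lipschitz $g$ (see \cite{B-R}). Hence $\mu(d\ge r)\le Ce^{-cr^p}$, and so $u\ge c\br x^p$.

Let $A=4^J$ with $J\ge1$ an integer. Suppose that $d(x)\ge2A$ and that $u>u(x)-1$ on $AB_x$. On this ball $\ell\ge\ell(x)/2$, so it is covered by $CA^Q$ cells centred in it, and $\mu(AB_x)\le C4^{JQ}\mu(B_x)$. Therefore one of the $J$ radii $r=2^i\ell(x)$, $J\le i<2J$, satisfies $\mu(B(x,2r))\le C\mu(B(x,r))$. Let $\phi=\min(1,(2-d(x,\cdot)/r)_+)$. We apply MLS$(H_q)$ to $(\phi+\epsilon)^{q/2}$ and let $\epsilon\to0$. Together with Jensen's inequality this gives
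$$\mu(B(x,r))\log\frac1{\mu(B(x,2r))}\le Ent_\mu(\phi^q)\le C(r^{-2}+r^{-q})\mu(B(x,2r)).$$
Now $B(x,2r)\subset\{d\ge d(x)/2\}$ and $r^{-q}\le A^{-q/2}\br x^p$. Thus $c\br x^p\le C+CA^{-q/2}\br x^p$. This is false if $A$ and then $d(x)$ are large, which proves (D).

Assume instead $\delta<p$. Along a geodesic from $o$, the derivative of $U$ at distance $r$ is at least $(p-\delta)r^{p-1}-\gamma$. Since $\lambda(B_x)\le C\br x^Q$, (\ref{cell}) gives $u\ge c\br x^p$. Let $y$ be the point at distance $A\ell(x)$ from $x$ on a geodesic to $o$. Then $B_x\subset(A+1)B_y$, so for $d(x)$ large
$$u(y)\le u(x)-cA+Q\log(A+1)+C.$$
It remains to take $A$ large.
\end{proof}

Under (D) we can step down repeatedly from $x$ until we reach the bounded set, and then jump to $o$. After enlarging $A$, we get a chain $x=x^0,x^1,\dots,x^I=o$ along which $u$ drops by at least $1$ at every step but the last, and
\begin{equation}\label{chain}
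x^{i+1}\in AB_{x^i},\qquad u(x^i)\le u(x^k)-(i-k)+C\quad(k\le i).
\end{equation}
Let $\pi_x:[0,S_x]\to X$ be a unit speed broken geodesic through this chain. Suppose $\pi_x(s)$ is on the segment from $x^i$ to $x^{i+1}$. Since $\ell\asymp u^{-1/q}$,
$$s\le C\sum_{k\le i}u(x^k)^{-1/q}\le C\int_{u(x^i)-1}^{u(x)}t^{-1/q}dt\le C\ell(x)\big(u(x)-u(x^i)+1\big).$$
On that segment $u\le u(x^i)+C$, and therefore
\begin{equation}\label{path}
u(\pi_x(s))\le u(x)-c\,s/\ell(x)+C\qquad(0\le s\le S_x).
\end{equation}

For a source $d\nu=e^{-V}dz$ on $\R^N$ the role of the height is played by $v=V-N\log\ell$. It satisfies
\begin{equation}\label{v}
d\nu=e^{-v}\ell^{-N}dz,\qquad|\nabla v|\le C/\ell,\qquad c\br z^p-C\le v(z)\le C\br z^p .
\end{equation}
The next proposition is the main step. It merges the paths into a tree, and places the leaves of the tree in $\R^N$, each at its own height.

\begin{proposition}\label{tree}
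Assume (D), and let $\nu$ be a source on $\R^N$ with $N\ge Q+1$. For $x\in E$ there are points $z_x\in\R^N$ and $1$-Lipschitz paths $\Gamma_x:[0,\infty)\to X$, starting at $x$ and equal to $o$ from a time $S_x^*\le C\br x$ on, such that
\begin{enumerate}
\item[(i)] $u(\Gamma_x(s))\le u(x)-c\,s/\ell(x)+C$ for $s\le S_x^*$;
\item[(ii)] $|v(z_x)-u(x)|\le C$ and $\br{z_x}\asymp\br x$;
\item[(iii)] if $x\ne x'$, then $|z_x-z_{x'}|\ge c\,\ell(x)$, and $\Gamma_x(s)=\Gamma_{x'}(s)$ for all $s\ge C|z_x-z_{x'}|$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat the sets $E_j$ with $j$ large. Indeed, the finitely many remaining $x$ can be given the paths $\pi_x$ and arbitrary new distinct points $z_x$. For such $x$, (ii) gives $|z_x-z_{x'}|\ge c\br{x'}$ for all $x'\ne x$, which implies (iii).

Fix a large $j$ and put $R=2^j$, $r_0=R^{1-p}/4$ and $r_k=b^kr_0$. The integer $b\ge2$ will be chosen in Step 3. No constant depends on $j$, and in Steps 1 and 2 no constant depends on $b$. By (\ref{coarse}) and (\ref{path}), there are $\kappa,C_0>0$ such that for $y,y'$ in $\Omega=\{R/2\le\br\cdot\le3R\}$ and $s\le S_y$,
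\begin{equation}\label{shell}
|u(y)-u(y')|\le C_0\Big(1+\frac{d(y,y')}{r_0}\Big),\qquad u(\pi_y(s))\le u(y)-\frac{\kappa s}{r_0}+C_0 .
\end{equation}
Note that $S_y\ge d(y)\ge R/4$ for $y\in\Omega$.

\medskip
\noindent\textit{Step 1. The paths.} Choose $M\ge1$ with $\kappa M-3C_0\ge\kappa(M+1)/2$. Let $K\geq0$ be the largest integer with $8(M+1)r_K\le R$. Put $\tau_0=0$ and
$$\tau_k=(M+1)(r_1+\dots+r_k)\le2(M+1)r_k .$$
Let $\mathcal N_0=E_j$, and for $k\ge1$ let $\mathcal N_k$ be a maximal $r_k$-separated subset of $X$.

For $x\in E_j$ set $a_0(x)=x$. During $[\tau_{k-1},\tau_k]$, $1\le k\le K$, the path $\Gamma_x$ first follows $\pi_{a_{k-1}(x)}$ for time $Mr_k$. It then moves in time $r_k$, along a geodesic and with speed at most one, to a point $a_k(x)\in\mathcal N_k$. We make these choices depend only on $k$ and $a_{k-1}(x)$. After time $\tau_K$ the path follows $\pi_{a_K(x)}$, and it stops at $o$ at a time $S_x^*$.

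Since $\tau_K\le R/4$, the path is in $\Omega$ up to time $\tau_K$. By (\ref{shell}), on the second part of the $k$-th stage,
$$u\le u(a_{k-1}(x))-(\kappa M-3C_0)b^k\le u(a_{k-1}(x))-\frac{\kappa(\tau_k-\tau_{k-1})}{2r_0}.$$
Hence $u(a_k(x))\le u(x)-\kappa\tau_k/(2r_0)$, and $u(\Gamma_x(s))\le u(x)-\kappa s/(2r_0)+C_0$ for all $s\le S_x^*$. This is (i). As $u\ge1$, it also gives $S_x^*\le CR$.

\medskip
\noindent\textit{Step 2. Few branches have the same height.} Put $h_k(x)=\lfloor u(x)/b^k\rfloor$. Fix $k<K$, $a\in\mathcal N_{k+1}$ and an integer $h$, and let
$$G=\{x\in E_j:\ a_{k+1}(x)=a,\ h_k(x)=h\}.$$
We claim that, for large $b$,
\begin{equation}\label{few}
\#\{a_k(x):x\in G\}\le Cb^Q/\log b .
\end{equation}
Let $B=B(a,(2M+4)r_{k+1})$, $G^s=\bigcup_{y\in G}B(y,s)$ and $\eta=\min(1,\kappa/(2C_0))$. Choose $C_1\ge2M+3$ with $\kappa C_1/4\ge1+2C_0$. For $y\in G$ and $C_1r_k\le s\le r_{k+1}$ we have
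$$B(\pi_y(s),\eta s)\subset B(y,2s)\subset B\cap\Omega,$$
and (\ref{shell}) shows that on the first of these balls
\begin{equation}\label{level}
\kappa s/4\le r_0(hb^k-u)\le3C_0s .
\end{equation}
Let $P_s$ be the union of the balls $B(\pi_y(s),\eta s)$ as $y$ runs through a maximal $5s$-separated subset of $G$. These balls are disjoint, and the corresponding balls $B(y,6s)$ cover $G^s$. By doubling,
$$\lambda(P_s)\ge c\lambda(G^s)\ge c\lambda(G^{C_1r_k}).$$
Let $s$ run through the numbers $2^iC_1r_k\le r_{k+1}$, $i\geq0$. There are at least $c\log b$ of them, and by (\ref{level}) the sets $P_s\subset B$ have bounded overlap. Hence $\lambda(G^{C_1r_k})\le C\lambda(B)/\log b$. On the other hand, the balls of radius $r_k/3$ around the distinct points $a_k(x)$, $x\in G$, are disjoint and lie in $G^{C_1r_k}$. Each has measure at least $cb^{-Q}\lambda(B)$. This proves (\ref{few}).

\medskip
\noindent\textit{Step 3. Coding the tree.} Call the pair $(a_k(x),h_k(x))$ the \textit{node} of $x$ at level $k$. For $k<K$ it determines the node of $x$ at level $k+1$, which we call its parent. Since $N-1\ge Q$, we can fix a multiple $b$ of $4$ so large that the bound (\ref{few}) is at most $\frac12(b/2)^{N-1}$.

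Split the set of digits $\{0,2,\dots,b-2\}^{N-1}$ into two equal halves, one reserved for even and one for odd values of $h$. By (\ref{few}) we can give a digit to each node of level $k<K$ so that two distinct nodes with the same parent, whose values of $h$ differ by at most $1$, get distinct digits. At level $K$ the number of nodes is bounded independently of $j$, because $r_K\asymp R$ and $b^K\asymp R^p$. We give these nodes distinct digits from a fixed finite subset of $(2\mathbb Z)^{N-1}$. If $m_k(x)$ is the digit of the node of $x$ at level $k$, set
$$\xi_x=\sum_{k=0}^Kb^km_k(x)\in\R^{N-1},\qquad\text{so that }|\xi_x|\le C_2R^p .$$

Let $x\ne x'$ in $E_j$, and let $k$ be the largest level at which their nodes differ. Either $|h_k(x)-h_k(x')|\ge2$, or $m_k(x)\ne m_k(x')$. In the second case some coordinate of $\xi_x-\xi_{x'}$ has size at least $2b^k-(b-1)\sum_{i<k}b^i\ge b^k$. In both cases
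\begin{equation}\label{sep}
|\xi_x-\xi_{x'}|+|u(x)-u(x')|\ge b^k .
\end{equation}
Moreover,
\begin{equation}\label{merge}
\Gamma_x(s)=\Gamma_{x'}(s)\qquad\text{for }s\ge Cr_k .
\end{equation}
Indeed, if $k<K$ the paths coincide from time $\tau_{k+1}$ on. If $k=K$, both are at $o$ after a time of order $R\asymp r_K$.

\medskip
\noindent\textit{Step 4. The points.} For an integer $J$ to be fixed and $x\in E_j$, put
$$\theta_x=\frac{\xi_x}{C_2R^p}+3\,(j\bmod J)\,e_1\in\R^{N-1}.$$
By continuity, the ray $\{t(\theta_x,1):t>0\}$ contains a point $z_x$ with $v(z_x)=u(x)$. By (\ref{v}), $|z_x|\asymp R$ with constants independent of $J$, and (ii) holds. Fix $J$ such that $|z_{x'}|\ge2|z_x|$ whenever $x\in E_j$, $x'\in E_{j'}$ and $j'\ge j+J$. The vectors $\theta_x$ are bounded, so
\begin{equation}\label{angle}
|z_x-z_{x'}|\ge c\max(|z_x|,|z_{x'}|)\,|\theta_x-\theta_{x'}| .
\end{equation}
If $0<|j-j'|<J$, then $|\theta_x-\theta_{x'}|\ge1$. Thus points of different shells always satisfy $|z_x-z_{x'}|\ge c\max(\br x,\br{x'})$, which gives (iii) for them. For two points of $E_j$, we combine (\ref{angle}), the gradient bound in (\ref{v}) and (\ref{sep}) to get
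$$|z_x-z_{x'}|\ge cr_0\big(|\xi_x-\xi_{x'}|+|u(x)-u(x')|\big)\ge cr_k .$$
Now (iii) follows from (\ref{merge}).
\end{proof}

The tree defines the map required in (b).

\begin{proposition}\label{map}
Under the assumptions of Proposition \ref{tree} there is a Lipschitz map $F:\R^N\to X$ with $F(z_x)=x$ for $x\in E$ and $F_\#\nu(B_y)\asymp\mu(B_y)$ for $y\in X$. Moreover, for all $s\ge1$ and $k\ge0$,
\begin{equation}\label{upper}
\int_{F^{-1}(sB_y)}\Big(\frac{\ell(y)}{\ell(z)}\Big)^kd\nu(z)\le C_{s,k}\,\mu(B_y)\qquad(y\in X).
\end{equation}
\end{proposition}

\begin{proof}
By (ii) the set $\{z_x\}$ is locally finite. Let $\mathcal V_x$ be the closed convex set of those $z$ for which $z_x$ is a nearest point of this set. For a large $L\ge1$ define
$$F(z)=\Gamma_x(L|z-z_x|),\qquad z\in\mathcal V_x .$$
On $\mathcal V_x\cap\mathcal V_{x'}$ we have $|z-z_x|=|z-z_{x'}|\ge\frac12|z_x-z_{x'}|$, so by (iii) the two definitions agree. The map is $L$-Lipschitz on each $\mathcal V_x$, and hence on $\R^N$.

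Given $y$, take $x\in E$ with $d(x,y)\le\ell(y)/2$. For small $c$ the ball $B(z_x,c\ell(x))$ is mapped into $B_y$. By (\ref{v}) and (ii) its $\nu$-measure is comparable to $e^{-u(x)}\asymp\mu(B_y)$. This is the lower bound for $F_\#\nu(B_y)$. The upper bound is a case of (\ref{upper}).

For $y$ in a bounded set (\ref{upper}) holds because $\nu$ has moments of all orders. So assume $o\notin sB_y$. Let $z\in\mathcal V_x$ with $F(z)\in sB_y$, and put $t=|z-z_x|/\ell(x)$. Then $L|z-z_x|\le S_x^*\le C\br x$, so $\ell\ge c\ell(x)$ on the segment $[z_x,z]$. By (\ref{v}), (ii) and (i),
$$v(z)\ge u(x)-C-Ct,\qquad u(y)\le u(x)-cLt+C_s,$$
with constants independent of $L$. We fix $L$ with $cL\ge C+1$, and obtain
$$v(z)\ge u(y)+t-C_s .$$
From now on constants may depend on $s$ and $k$. The inequality $u(y)\le u(x)+C$ and (D) give $\ell(x)\le C\ell(y)$. Hence $x\in C(1+t)B_y$, and by (\ref{ratio}) $\ell(y)/\ell(z)\le C(1+t)$.

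Consider the part of the integral where $i\le t<i+1$. By (\ref{count}), at most $C(1+i)^C$ points $x$ contribute to it, each through a set of volume at most $C(1+i)^N\ell(x)^N$. Since $d\nu=e^{-v}\ell^{-N}dz$, this part is at most $C(1+i)^Ce^{-i}e^{-u(y)}$. Summing over $i\ge0$ gives (\ref{upper}).
\end{proof}

On $\R^n$ we turn $F$ into an exact transport in two stages. The first produces a regular density without raising the dimension of the source.

\begin{proposition}\label{spline}
Let $X=\R^n$, assume (D), and let $\nu$ be a source on $\R^{n+1}$. There is a Lipschitz map $T_0:\R^{n+1}\to\R^n$ such that $(T_0)_\#\nu$ has a locally Lipschitz density $g$ with
\begin{equation}\label{good}
g\asymp e^{-U},\qquad|\nabla g|\le Ce^{-U}/\ell .
\end{equation}
\end{proposition}

\begin{proof}
Take $z_x$ and $F$ as above, with $N=n+1$. For $\beta\ge1$ let $\psi(z)=\beta z(1+|z|^2)^{(p-1)/2}$ and $\varphi=\psi^{-1}$. The singular values of $D\psi(z)$ are comparable to $\beta/\ell(z)$, and $\log\det D\psi$ has bounded gradient. Write $\ell_w=\ell(\varphi(w))$. By (\ref{ratio}), if $|w-w'|\le2\sqrt N$, then $\ell_w\asymp\ell_{w'}$ and $|\varphi(w)-\varphi(w')|\le C\ell_w/\beta$.

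Take the standard triangulation of $\R^N$ with vertex set $\mathbb Z^N$. For $x\in E$ let $\Delta_x$ be an $N$-simplex containing $\psi(z_x)$. By (ii) and (iii) we can fix $\beta$ so large that no two of the simplices $\Delta_x$ share a vertex. The measure $\tilde\nu=\psi_\#\nu$ has a density $\omega\asymp e^{-v\circ\varphi}$ whose logarithm is Lipschitz.

\medskip
\noindent\textit{The map.} For a vertex $w$ that belongs to no $\Delta_x$ put $y^0_w=F(\varphi(w))$. To the $n+2$ vertices of $\Delta_x$ assign, as values $y_w^0$, the point $x$ and the vertices of a regular simplex with inscribed ball $3B_x$. Since $F(z_x)=x$, in all cases $|y_w^0-F(\varphi(w))|\le C\ell_w$.

Fix $\epsilon>0$ such that $\epsilon\ell_w\le\ell(x)$ whenever $w$ is a vertex of $\Delta_x$. Enumerate the vertices, and choose successively $y_w\in B(y_w^0,\epsilon\ell_w)$ at distance at least $\epsilon'\ell_w$ from the affine span of every set of at most $n$ values already chosen at neighbours of $w$. The number of these proper affine subspaces is bounded, so a comparison of volumes shows that this is possible for a fixed small $\epsilon'$. Then the values at any $n+1$ vertices of a simplex containing $w$ span a volume at least $c\ell_w^n$.

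Let $\tilde T$ be the piecewise affine map with $\tilde T(w)=y_w$, and let $T_0=\tilde T\circ\psi$. On a simplex with vertex $w$ we have $\|D\tilde T\|\le C\ell_w$. Therefore $T_0$ is Lipschitz and $|T_0-F|\le C\ell$. Also $\tilde T(\Delta_x)\supset2B_x$.

\medskip
\noindent\textit{One simplex.} Let $\Delta$ be an $N$-simplex with a vertex $w$, and let $\mathcal A$ be the affine map equal to $\tilde T/\ell_w$ on $\Delta$. Its derivative is bounded, and its Jacobian on the hyperplane of each facet is at least $c$. So it is bi-Lipschitz on each of these hyperplanes, with uniform constants. If $e$ is a unit vector in $\ker D\mathcal A$, then $\Lambda(w')=(\mathcal Aw',w'\cdot e)$ is a uniformly bi-Lipschitz affine map of $\R^{n+1}$. It sends these hyperplanes to graphs of affine functions of bounded slope. Hence
$$\Lambda\Delta=\{(y,t):\alpha_-(y)\le t\le\alpha_+(y)\},$$
where $\alpha_-$ is convex, $\alpha_+$ is concave, and both are $C$-Lipschitz on $\R^n$. The density of $\mathcal A_\#(\tilde\nu|_\Delta)$ at $y$ is
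$$\frac1{|\det D\Lambda|}\int_{\alpha_-(y)}^{\max(\alpha_-(y),\alpha_+(y))}\omega(\Lambda^{-1}(y,t))\,dt .$$
On $\Delta$ we have $\omega\asymp\tilde\nu(\Delta)$ and $|\nabla\omega|\le C\tilde\nu(\Delta)$. After rescaling, the density $g_\Delta$ of $\tilde T_\#(\tilde\nu|_\Delta)$ therefore satisfies, on all of $\R^n$,
\begin{equation}\label{one}
g_\Delta\le C\tilde\nu(\Delta)\ell_w^{-n},\qquad\Lip g_\Delta\le C\tilde\nu(\Delta)\ell_w^{-n-1}.
\end{equation}
The concave function $\alpha_+-\alpha_-$ is nonnegative on $\mathcal A\Delta$, a set of bounded diameter. Its maximum is at least $c$, because the volume of $\Lambda\Delta$ is bounded below. So it is bounded below at the points of $\mathcal A\Delta$ that keep a fixed distance from the boundary. For $\Delta=\Delta_x$ this gives
\begin{equation}\label{low}
g_{\Delta_x}\ge ce^{-v(z_x)}\ell(x)^{-n}\ge ce^{-U}\qquad\text{on }B_x .
\end{equation}

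\medskip
\noindent\textit{The sum.} The density of $(T_0)_\#\nu$ is $g=\sum_\Delta g_\Delta$. The cells $B_x$, $x\in E$, cover $\R^n$, so (\ref{low}) gives $g\ge ce^{-U}$. Suppose that $\tilde T(\Delta)$ meets $B_y$. Every $z\in\varphi(\Delta)$ then satisfies $|F(z)-y|\le\ell(y)+C\ell(z)$. Since $F$ is Lipschitz, $\br y\le C\br z$, so $\ell(z)\le C\ell(y)$ and $F(z)\in CB_y$. We sum (\ref{one}) over these simplices and apply (\ref{upper}) with $k=n$ and $k=n+1$. On $B_y$ we obtain $g\le C\mu(B_y)\ell(y)^{-n}$ and $\Lip g\le C\mu(B_y)\ell(y)^{-n-1}$. By (\ref{cell}) this is (\ref{good}).
\end{proof}

The second stage removes the bounded factor between $g$ and $e^{-U}$.

\begin{proposition}\label{moser}
Let $X=\R^n$, assume (D), and let $g$ be a locally Lipschitz probability density satisfying (\ref{good}). Then there is a bi-Lipschitz homeomorphism $\Phi$ of $\R^n$ with $\Phi_\#(g\,dx)=\mu$.
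\end{proposition}

\begin{proof}
Write $\rho=e^{-U}$. We construct a locally Lipschitz vector field $Y$ with
\begin{equation}\label{div}
\operatorname{div}Y=g-\rho,\qquad|Y|\le C\ell\rho,\qquad\|DY\|\le C\rho .
\end{equation}

First let $f$ be Lipschitz, with integral zero and support in a cube of side $r$. Then $f$ is the divergence of a field supported in the same cube, with Lipschitz constant at most $Cr\Lip f$. To see this, rescale the cube to $[0,1]^n$ and fix a smooth probability density $\zeta$ supported in $[0,1]$. Put $f_k=\zeta(x_1)\cdots\zeta(x_k)\int f\,dx_1\cdots dx_k$, so that $f_0=f$ and $f_n=0$. The field with $k$-th component $\int_{-\infty}^{x_k}(f_{k-1}-f_k)\,dx_k$ has the required properties.

Let $(\chi_x)_{x\in E}$ be a partition of unity with $\chi_x$ supported in $B_x$ and $\Lip\chi_x\le C/\ell(x)$. Put $c_x=\int\chi_x(g-\rho)$. Then $|c_x|\le C\mu(B_x)$ and $\sum_xc_x=0$. Let $\eta_y$ be a fixed smooth bump of integral one, translated and rescaled to $B_y$. Using the chain (\ref{chain}) of $x$, define
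$$f_{x,0}=\chi_x(g-\rho)-c_x\eta_x,\qquad f_{x,i}=c_x(\eta_{x^{i-1}}-\eta_{x^i})\quad(1\le i\le I).$$
Then $\sum_if_{x,i}=\chi_x(g-\rho)-c_x\eta_o$, and the sum of these over $x$ is $g-\rho$. Each $f_{x,i}$ has integral zero and support in $CB_{x^i}$. By (\ref{chain}), $\mu(B_x)\le Ce^{-i}\mu(B_{x^i})$, so $\Lip f_{x,i}\le Ce^{-i}\rho(x^i)/\ell(x^i)$. Hence $f_{x,i}=\operatorname{div}Y_{x,i}$, where $Y_{x,i}$ is supported in $CB_{x^i}$ and
$$\Lip Y_{x,i}\le Ce^{-i}\rho(x^i),\qquad|Y_{x,i}|\le Ce^{-i}\rho(x^i)\ell(x^i).$$
If the support of $Y_{x,i}$ meets $B_y$, then $x^i\in CB_y$. By (\ref{chain}) and (D) we have $\ell(x^k)\le C\ell(x^i)$ for $k\le i$, and so $x\in C(1+i)B_y$. For given $i$ there are at most $C(1+i)^C$ such $x$, by (\ref{count}). Therefore $Y=\sum Y_{x,i}$ converges absolutely in the Lipschitz norm on every cell, and satisfies (\ref{div}).

Put $\rho_t=(1-t)g+t\rho$ and $Y_t=Y/\rho_t$ for $0\le t\le1$. By (\ref{good}) and (\ref{div}) the fields $Y_t$ are bounded and Lipschitz, uniformly in $t$, and $\partial_t\rho_t+\operatorname{div}(\rho_tY_t)=0$. Their flow is bi-Lipschitz. It carries $\rho_0$ to $\rho_t$, by uniqueness for the continuity equation with a bounded Lipschitz field \cite[Section 8.1]{A-G-S}. We take for $\Phi$ the flow at time one.
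\end{proof}

\noindent\textbf{\textit{Proof of Theorem \ref{thm}.}}
If (a) holds or $\delta<p$, Proposition \ref{descent} gives (D). Then Proposition \ref{map} gives (b), and Propositions \ref{spline} and \ref{moser} give (c) with $T=\Phi\circ T_0$. This works for any source. Every Lipschitz image of $\nu_p^N$ satisfies MLS$(H_q)$, because $|\nabla(f\circ F)|\le\Lip(F)\,|\nabla f|\circ F$. In particular (c) implies (a).

It remains to show that (b) implies (a). The measure $\sigma=F_\#\nu_p^N$ satisfies MLS$(H_q)$, and we transfer the inequality to $\mu$ by a discrete convolution. Take a maximal family of cells $B_i=B_{x_i}$ such that the balls $2B_i$ are disjoint, and write $\ell_i=\ell(x_i)$. By (\ref{ratio}) the balls $12B_i$ cover $X$, and for each fixed $s$ the balls $sB_i$ have bounded overlap. Put $\hat B_i=13B_i$. By (b) and (\ref{cell}),
$$\sigma(B_i)\asymp\sigma(\hat B_i)\asymp\mu(B_i).$$
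Let $\alpha_i,\beta_i:X\to[0,1]$ be $\ell_i^{-1}$-Lipschitz, with $\alpha_i=1$ on $12B_i$, $\alpha_i=0$ off $\hat B_i$, $\beta_i=1$ on $B_i$ and $\beta_i=0$ off $2B_i$. The functions $\alpha_i\prod_{k\ne i}(1-\beta_k)$ have sum at least one. Dividing by this sum, we get a partition of unity $(\chi_i)$ with $\chi_i$ supported in $\hat B_i$, $\chi_i=1$ on $B_i$ and $\Lip\chi_i\le C/\ell_i$.

Given a test function $f$, define $a_i$ and $\tilde f>0$ by
$$a_i=\lambda_{\hat B_i}(f^2),\qquad\tilde f^{\,2/q}=\sum_i\chi_ia_i^{1/q}.$$
Fix $i$, and let $a_+$ and $a_-$ be the largest and the smallest $a_k$ with $\hat B_k\cap\hat B_i\neq\emptyset$. On $\hat B_i$ we have
$$|\nabla\tilde f^{\,2/q}|\le\frac C{\ell_i}\big(a_+^{1/q}-a_-^{1/q}\big),\qquad
|\nabla\tilde f|\le Ca_+^{\frac12-\frac1q}|\nabla\tilde f^{\,2/q}|\le\frac C{\ell_i}\big(a_+^{1/2}-a_-^{1/2}\big).$$
Now $a_k^{1/2}$ is the norm of $f$ in $L^2(\lambda_{\hat B_k})$, and $a_k^{1/q}$ is the norm of $f^{2/q}$ in $L^q(\lambda_{\hat B_k})$. We compare these norms with the means of $f$ and $f^{2/q}$ on a ball $CB_i$ that contains all the $\hat B_k$ involved. The triangle inequality and (\ref{SP}) give
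$$\sup_{\hat B_i}\big(|\nabla\tilde f|^2+|\nabla\tilde f^{\,2/q}|^q\big)\le C\lambda_{CB_i}\big(|\nabla f|^2+|\nabla f^{2/q}|^q\big).$$
Multiplying by $\sigma(\hat B_i)$ and summing, we obtain $\mathcal E_\sigma(\tilde f)\le C\mathcal E_\mu(f)$.

Let $a=\sigma(\tilde f^2)$ and $\Psi(t)=t\log(t/a)-t+a\ge0$. Then
\begin{align*}
Ent_\mu(f^2)\le\mu\Psi(f^2)&\le C\sum_i\mu(B_i)\,\lambda_{\hat B_i}\Psi(f^2)\\
&=C\sum_i\mu(B_i)\Big(Ent_{\lambda_{\hat B_i}}(f^2)+\Psi(a_i)\Big).
\end{align*}
For a probability measure under which $f$ has mean $m$, Rothaus' lemma \cite{R} and Jensen's inequality give
$$Ent(f^2)\le Ent((f-m)^2)+2\|f-m\|_2^2\le C_\epsilon\|f-m\|_{2+\epsilon}^2 .$$
So by (\ref{SP}), and since $\ell_i\le1$, the local entropies contribute at most $C\mu|\nabla f|^2$. Finally $\tilde f^2=a_i$ on $B_i$, and therefore
$$\sum_i\mu(B_i)\Psi(a_i)\le C\sigma\Psi(\tilde f^2)=C\,Ent_\sigma(\tilde f^2)\le C\mathcal E_\sigma(\tilde f)\le C\mathcal E_\mu(f).$$
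This proves (a). \qed

\medskip
\noindent\textbf{\textit{Proof of Theorem \ref{bilip}.}}
Let $e^{-U_1}$ and $e^{-U_2}$ be the densities of $\nu_p^n$ and $\mu$, and use polar coordinates $x=r\theta$. Both measures satisfy (D) by Proposition \ref{descent}, and $\partial_rU_i\asymp r^{p-1}$ for large $r$.

We first equalise the angular marginals. Let $\chi$ be a radial Lipschitz cut-off that vanishes on a large ball and equals one outside a larger ball. Let $\zeta\ge0$ be a nonzero smooth function supported in $[1,2]$. Put
$$g_i=\chi e^{-U_i}+c_0(1-\chi)+a_i(\theta)\zeta(r),$$
where $a_i$ is determined by $\int_0^\infty g_i(s\theta)s^{n-1}ds=1/|S^{n-1}|$ for all $\theta$. If the ball is large and then $c_0>0$ is small, the functions $a_i$ are positive and Lipschitz. So $g_i$ satisfies (\ref{good}) with $U=U_i$. By Proposition \ref{moser} it suffices to find a bi-Lipschitz map carrying $g_1$ to $g_2$.

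We use the increasing rearrangement on each ray. Let
$$G_i(r,\theta)=-\log\int_r^\infty g_i(s\theta)s^{n-1}ds .$$
Then $G_1=G_2$ for $r\le1$. For large $s$ we have $-\partial_s\log(g_i(s\theta)s^{n-1})\asymp s^{p-1}$, and for $s\ge1$ we have $|\nabla_\theta\log g_i(s\theta)|\le Cs^p$. It follows that
$$\partial_rG_i\asymp r^{p-1},\qquad|\nabla_\theta G_i|\le Cr^p\qquad(r\ge1).$$
Define $t=t(r,\theta)$ by $G_2(t,\theta)=G_1(r,\theta)$. Then $t=r$ for $r\le1$. For $r\ge1$ the last estimates give $t\asymp r$, $\partial_rt\asymp1$ and $|\nabla_\theta t|\le Cr$. Hence $r\theta\mapsto t\theta$ is Lipschitz, and by symmetry so is its inverse. By construction it carries $g_1$ to $g_2$. \qed

\section{Conclusion.}
For measures of the form (\ref{adm}) we have characterised the Modified Log-Sobolev inequality by Lipschitz transport from a finite dimensional model. We end by showing that three restrictions in the results cannot be removed.

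\begin{theorem}\label{sharp}
Let $1<p\le2$ and $q=p/(p-1)$.
\begin{enumerate}
\item[(1)] For every $n\ge2$ and $\delta>p$ there is a measure of the form (\ref{adm}) on $\R^n$ which satisfies MLS$(H_q)$, but for which (b) fails for all $N\le n$. In particular it is not a Lipschitz image of $\nu_p^n$.
\item[(2)] For $\delta=p$ there is a measure of the form (\ref{adm}) on $\R^n$ which does not satisfy MLS$(H_q)$.
\item[(3)] On the first Heisenberg group, no probability measure that is absolutely continuous with respect to Haar measure is a Lipschitz image of $\nu_p^N$, for any $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We construct a potential with fractal level sets. Choose $a\in(0,\frac12)$ with $D=n\log2/\log(1/a)>n-1$. Let
$$\mathcal C=\Big\{3+\sum_{k\ge1}\epsilon_ka^k:\ \epsilon_k=\pm1\Big\}\subset[2,4],\qquad\mathcal K_j=10^j\mathcal C^n\quad(j\ge0).$$
Every partial sum $3+\sum_{k\le m}\epsilon_ka^k$, $m\ge0$, is at distance at least $a^{m+1}\frac{1-2a}{1-a}$ from $\mathcal C$. Join $0$ to each point of $\mathcal K_0$ by the unit speed \textit{route} that visits $(3,\dots,3)$ and then the successive vectors of partial sums, changing the coordinates one at a time, in order. All these routes $\alpha$ have the same length $S$. As $n\ge2$, at each moment some coordinate rests at $0$ or at a partial sum of the current or the previous order. Hence $\operatorname{dist}(\alpha(s),\mathcal K_0)\ge c(S-s)$.

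Dilation gives routes to each $\mathcal K_j$. A route to $\mathcal K_{j'}$ with $j'\ne j$ stays at distance at least $10^j$ from $\mathcal K_j$. Indeed, for $j'<j$ it lies in $[0,4\cdot10^{j-1}]^n$. For $j'>j$, either its second coordinate is zero or its first coordinate is at least $2\cdot10^{j+1}$.

For a small $\kappa\in(0,1)$ define
$$\varrho(x)=\inf_{\alpha,\,s}\big(\kappa s+|x-\alpha(s)|\big),$$
the infimum being taken over all routes and times. Then $\varrho$ is $1$-Lipschitz and $\kappa|x|\le\varrho(x)\le|x|$. The two distance estimates show that $\varrho=\kappa S10^j$ on $\mathcal K_j$. If $0<r\le|x|$, we can walk back a length $r$ from $x$ along a nearly optimal segment and route. This gives $y$ with $|x-y|\le r$ and $\varrho(y)\le\varrho(x)-\kappa r/2$.

Let $\mu$ have potential $\epsilon\varrho^p$, where $\epsilon=\delta/p-1$. Then $W=\epsilon\varrho^p-|x|^p$ satisfies $|\nabla W|\le\delta|x|^{p-1}$, and $u=\epsilon\varrho^p-n\log\ell+O(1)$. Taking $r=A\ell(x)$ with $A$ large, we see that (D) holds. Propositions \ref{spline} and \ref{moser} give (c), so $\mu$ satisfies MLS$(H_q)$.

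On $\mathcal K_j$ we have $u=t_j+O(1)$ for a number $t_j\asymp10^{jp}$, and $\ell\asymp10^j/t_j$. The set $\mathcal C^n$ contains $2^{nm}$ points at mutual distance at least $ca^m$. So $\mathcal K_j$ contains at least $ct_j^D$ points with disjoint cells. Let $\Sigma_j$ be the union of these cells.

Suppose that $F:\R^N\to\R^n$ is as in (b), for some $N\geq1$. Since $\ell(F(z))\ge c\ell(z)$, the map $F$ sends $cB_z$ into $B_{F(z)}$ for small $c$. Comparing the measures of these balls gives $v(z)\ge u(F(z))-C$. Therefore
$$c\,t_j^De^{-t_j}\le\nu_p^N(F^{-1}\Sigma_j)\le\nu_p^N(v\ge t_j-C).$$
Under $\nu_p^N$ the variable $\Theta=\sum_i|z_i|^p$ has a Gamma law of parameter $N/p$, and $v=\Theta+\frac Nq\log(1+\Theta)+O(1)$. So the right hand side is at most $Ct_j^{N/p-1+N/q}e^{-t_j}=Ct_j^{N-1}e^{-t_j}$. Letting $j\to\infty$ gives $N\ge D+1>n$.

(2) Take $W=|x|-|x|^p$. The density is proportional to $e^{-|x|}$, which violates the first part of (D).

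(3) The first Heisenberg group is purely $2$-unrectifiable. By \cite[Theorem 5]{W-Y}, every Lipschitz map $T$ from $\R^N$ into it factors as $T=T_2\circ T_1$, where $T_1$ maps into a metric tree and both factors are Lipschitz. If $T_1$ is constant, the image measure is a point mass. Otherwise let $I$ be the segment of the tree between two distinct values of $T_1$, and let $P$ be the nearest point projection onto $I$. Then $P\circ T_1$ is a nonconstant Lipschitz map into an interval, and it is locally constant off $T_1^{-1}(I)$. So $T_1^{-1}(I)$ has positive Lebesgue measure. Hence $T_\#\nu_p^N$ charges the rectifiable curve $T_2(I)$, whose Haar measure is zero.
\end{proof}

\end{document}
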